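# A Pigeonhole Proof of Soundness and Completeness for Generalised Planning via Goal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalised planning (GP) seeks one program for a whole family of planning problems. The main theorem of Chen, Hofmann, Klassen and McIlraith (2025) states that, for a fixed STRIPS domain and bound $C$, some training set makes their planner MOOSE sound and complete on GP problems with bounded true goal independence (TGI$_C$). We give a short and complete proof. It groups single-goal problems by the rules they can teach and trains on one problem from each group.

On some domains the theorem as stated can hold only vacuously, so we derive it from a version without this defect. With injective groundings, one finite set of TGI$_C$ training problems suffices for all TGI$_C$ problems in which treated goals stay achieved. It suffices for all TGI$_C$ problems if MOOSE is also barred from pursuing a goal twice. The same set gives optimal plans under TGI$_C$ and optimal goal independence, provided that rules are extracted from all optimal training plans. Counterexamples show that these provisos cannot simply be dropped.

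## 1 Introduction

A generalised planner sees finitely many problems and must then solve infinitely many. The MOOSE planner of Chen et al. (2025) does so by solving training goals one atom at a time, regressing each atom through its plan, and lifting the results to first-order rules. Their Theorem 17 says that a suitable training set makes this method sound and complete whenever the goal atoms can be achieved greedily, in any order, with at most $C$ actions each.

Their proof sketch defines isomorphism of planning problems and shows that plans transfer along isomorphisms. It then counts goals and action sequences up to isomorphism, and asks for a rule set that represents every optimal single-goal plan.

Our proof needs none of these steps. We label each single-goal problem solvable within $C$ steps with the set of rules that its optimal plans yield. There are finitely many labels, and we train on one problem per label. Whatever is learned from that problem could equally have been learned from any other problem with the same label, and so it solves them all optimally. Since MOOSE prefers short rules, its execution then follows the greedy algorithm.

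The contributions are as follows.

- We prove soundness and completeness by this argument, for any tie-breaking, assuming injective groundings and either monotone goal achievement or a guard against repeated goals (Theorem 6).
- We deduce their Theorem 17 as stated, without those assumptions (Corollary 7). One case of the deduction is vacuous, and we show that no proof can avoid this.
- We obtain their optimal planning result from the same training set when all optimal training plans are used (Theorem 8), and show that it can fail when only one is used.

## 2 Planning Background and Notation

Throughout, we fix a STRIPS domain $\mathcal D$ and an integer $C\ge 1$.

**STRIPS Planning.** The domain has finitely many predicates, constants and action schemata. Each schema has at most $N$ parameters, and finite sets $\mathit{pre}$, $\mathit{add}$ and $\mathit{del}$ of atoms over its parameters and the constants.

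A *problem* $\mathbf P=\langle s_0,g,O\rangle$ consists of a finite object set $O$ containing the constants, an initial state $s_0$ and a goal $g$. States and goals are sets of ground atoms, and actions are schemata instantiated over $O$. An action $a$ is applicable in $s$ if $\mathit{pre}(a)\subseteq s$, and it then leads to
$$\mathrm{succ}(s,a)=(s\setminus \mathit{del}(a))\cup \mathit{add}(a).$$
A *plan* is an action sequence leading from $s_0$ to a *goal state*, meaning a superset of $g$. Shortest plans are *optimal*.

We write $\mathbf P_{s,\gamma}=\langle s,\{\gamma\},O\rangle$ for a state $s$ and an atom $\gamma$. Its plans are said to *achieve $\gamma$ from $s$*, and $d(s,\gamma)$ denotes their least length.

**Goal Regression.** A set of atoms $G$ is *regressable* over $a$ if it meets $\mathit{add}(a)$ and misses $\mathit{del}(a)\setminus\mathit{add}(a)$. In that case
$$\mathrm{regr}(G,a)=(G\setminus \mathit{add}(a))\cup \mathit{pre}(a).$$
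Chen et al. require $G$ to miss all of $\mathit{del}(a)$. Our operator agrees with theirs wherever theirs is defined, and also covers actions that delete and add the same atom.

We write $\mathrm{regr}(\gamma,\vec\alpha)$ for the result of regressing $\{\gamma\}$ through a sequence $\vec\alpha$, last action first. The following facts are standard (cf. Waldinger 1977; Reiter 2001), and are reproved in Appendix A.

**Proposition 1.**

1. *If $\mathrm{regr}(\gamma,\vec\alpha)$ is defined, then $\vec\alpha$ achieves $\gamma$ from $s$ if and only if $\mathrm{regr}(\gamma,\vec\alpha)\subseteq s$.*
2. *If $\vec\alpha$ is an optimal plan for $\mathbf P_{s,\gamma}$, then $\mathrm{regr}(\gamma,\vec\alpha)$ is defined.*

### Problem Statement: Generalised Planning

A *GP problem* is a pair $\langle\mathscr P_{\rm train},\mathscr P_{\rm test}\rangle$ of sets of problems over $\mathcal D$, the first of them finite. A procedure is *sound and complete* for a problem if each of its executions returns a plan when one exists, and reports failure otherwise.

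## 3 Generalised Planning via Goal Regression

This section recalls what we need of MOOSE.

**Definition 2 (Rule).** Suppose that $\mathrm{regr}(\gamma,\vec\alpha)$ is defined. Then $\mathrm{rule}(\gamma,\vec\alpha)$ is the triple $\langle \mathrm{regr}(\gamma,\vec\alpha),\gamma,\vec\alpha\rangle$ with its non-constant objects replaced by distinct variables. Its components are the *state condition*, the *goal condition* and the *actions*. Its *precedence* is $|\vec\alpha|$. Rules that differ only in the names of their variables are identified.

**Definition 3 (Grounding).** A *grounding* of a rule in a state $s$ of $\mathbf P$ assigns objects to the variables so that the state condition becomes a subset of $s$ and the goal condition becomes an atom of $g\setminus s$. We call that atom the *target*, and the instantiated actions the *macro*. The grounding is *injective* if it sends distinct variables to distinct objects, none of them a constant.

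### 3.1 Synthesising MOOSE Programs

*Synthesis* (their Algorithms 1 and 2) goes through the goal atoms of each training problem, in one or more orders. For each atom $\gamma$ it asks an optimal planner for a plan from the current state. If there is one, it adds $\mathrm{rule}(\gamma,\vec\alpha)$ to the program $\pi$ for every nonempty suffix $\vec\alpha$ of that plan, and advances the state. A single-goal problem thus causes one planner call.

### 3.2 Satisficing Planning with MOOSE

*Instantiation* (their Algorithm 3) starts at $s_0$. Until a goal state is reached, it *fires* a rule of least precedence among those that have a grounding: it picks a grounding and executes the macro. It reports failure if no rule has a grounding or if the current state repeats. On reaching a goal state, it returns the concatenated macros.

We also consider *guarded* instantiation. Here an atom that has been a target may not be a target again, and the test for repeated states is omitted.

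### 3.3 Optimal Planning with MOOSE

For optimal planning, the rules are compiled into axioms. In the resulting *pruned problem*, an applicable action may be taken in $s$ exactly when it is the first action of the macro of some grounding in $s$ of a rule of $\pi$.

## 4 Soundness and Completeness Conditions

We first recall the independence assumptions and then state the results. Proofs are in Appendix A and counterexamples are in Appendix B.

**Goal Independence.** Let $\gamma_1,\dots,\gamma_n$ be an ordering of $g$. In *stage* $i$, a *greedy run* executes some optimal plan for $\gamma_i$ from the current state. This plan is empty if $\gamma_i$ already holds. The run is *stuck* if there is no such plan.

**Definition 4 (True Goal Independence).** A problem exhibits TGI$_C$ if the following hold for all orderings and all greedy runs:

1. a run that is not stuck ends in a goal state;
2. no run is stuck if the problem is solvable;
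3. every stage has at most $C$ actions.

A problem is *monotone* if, in every greedy run, $\gamma_1,\dots,\gamma_i$ all hold at the end of each stage $i$.

Monotonicity is automatic if the problem exhibits TGI$_C$ with every subset of its goal. Indeed, the first $i$ stages form a whole greedy run for $\{\gamma_1,\dots,\gamma_i\}$.

**Definition 5 (Optimal Goal Independence).** A problem exhibits OGI if, whenever it is solvable, some greedy run is an optimal plan for it.

As in Chen et al., a GP problem has one of these properties if all its training and testing problems do.

**Soundness and Completeness of MOOSE.** The idea behind the main theorem is that the program needs only one optimal rule for each short single-goal problem. Precedence then prevents any longer rule from firing for that goal.

**Theorem 6 (Satisficing planning).** *There is a finite set $\mathscr T$ of single-goal problems, all exhibiting TGI$_C$ and OGI, with the following property. For every program synthesised from $\mathscr T$, instantiation with injective groundings is sound and complete*

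- *(a) for every monotone TGI$_C$ problem, and*
- *(b) for every TGI$_C$ problem, if instantiation is guarded.*

The original statement follows, with arbitrary groundings, no guard and no monotonicity assumption.

**Corollary 7 (Chen et al. 2025, Theorem 17).** *There is a finite set $\mathscr P_{\rm train}$ such that, whenever $\langle\mathscr P_{\rm train},\mathscr P_{\rm test}\rangle$ exhibits TGI$_C$, instantiation of a program synthesised from $\mathscr P_{\rm train}$ is sound and complete for every problem in $\mathscr P_{\rm test}$.*

The hypothesis of Corollary 7 covers the training problems, so a training problem that violates TGI$_C$ makes it vacuous. Our deduction uses this fact whenever such a problem exists, and it is Theorem 6 that gives a guarantee on those domains.

Some use of this fact is unavoidable. The original sketch takes TGI$_C$ to imply monotone progress, and takes grounded macros to be valid. Examples 1 and 2 give domains where these steps fail, and where no training set makes unmodified instantiation sound and complete for all TGI$_C$ problems.

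The set $\mathscr T$ also serves for optimal planning.

**Theorem 8 (Optimal planning; cf. Chen et al. 2025, Theorem 18).** *Suppose that synthesis extracts rules from every optimal plan of each problem in $\mathscr T$. Then for every problem exhibiting TGI$_C$ and OGI, an optimal planner run on the pruned problem returns an optimal plan of the original problem if there is one, and reports failure otherwise.*

The original sketch likewise relies on the rules retaining all optimal actions. Example 3 shows that a planner with fixed tie-breaking may not provide this.

## 5 Related Work, Discussion and Conclusion

The algorithms, the notions TGI$_C$ and OGI, and the two theorems we set out to prove are due to Chen et al. (2025). So is the strategy of covering single goals with finitely many bounded rules and then appealing to goal independence. Chen et al. (2026, Theorem 1) state a related result for policies learned from demonstrations. Their proof again passes through subproblems up to object renaming and an explicit count. We make no claim about that nondeterministic setting.

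Lifting solved plans to macros goes back to Fikes, Hart and Nilsson (1972), who also noted the danger of binding two parameters to one object. The requirement that achieved subgoals stay achieved appears in Korf (1987). Closest in spirit to our pigeonhole step is the analysis of macro caching by Tadepalli (1991), where learning succeeds because few distinct solutions are needed. The remark on training set size in Appendix A borrows the device of reading a query as a database from Chandra and Merlin (1977).

In conclusion, Theorem 6 rests on the correctness of regression, one choice of representatives and one induction. A natural next question is how much of it survives when single goals need plans of unbounded length.

## A Proofs of Theorems

### A.1 Regression Proof

**Proof of Proposition 1.** Let $G$ be regressable over $a$. By the definitions, $\mathrm{regr}(G,a)\subseteq s$ holds exactly when $a$ is applicable in $s$ and $G\subseteq\mathrm{succ}(s,a)$. Induction on the length of $\vec\alpha$ gives (1).

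For (2), let $\vec\alpha=a_1,\dots,a_m$ visit the states $t_0,\dots,t_m$. We argue backwards along the plan. Suppose that $G=\mathrm{regr}(\gamma,a_{i+1}\dots a_m)$ is defined. By (1) we have $G\subseteq t_i$, so $G$ misses $\mathit{del}(a_i)\setminus\mathit{add}(a_i)$. If $G$ also missed $\mathit{add}(a_i)$, then $G\subseteq t_{i-1}$, and by (1) we could omit $a_i$ from an optimal plan. Hence $G$ is regressable over $a_i$. ∎

### A.2 Soundness and Completeness Proofs

**Proof of Theorem 6.**

*Training set.* Call a problem $\mathbf Q$ *basic* if it has a single goal atom $\gamma$ and its optimal plan length lies between $1$ and $C$. A basic problem exhibits TGI$_C$ and OGI, since its greedy runs are just its optimal plans. Using Proposition 1(2), give it the label
$$R(\mathbf Q)=\{\mathrm{rule}(\gamma,\vec\alpha) : \vec\alpha\text{ is an optimal plan for }\mathbf Q\}.$$
Each such rule has at most $C$ actions. It has at most $CN$ variables, as they all occur in its actions. So there are finitely many such rules, and hence finitely many labels. Let $\mathscr T$ contain one basic problem for each label.

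Whichever optimal plan is found for a training problem, synthesis stores a rule from its label. Therefore
$$\pi\cap R(\mathbf Q)\neq\emptyset\quad\text{for every basic }\mathbf Q. \tag{$*$}$$

*Soundness.* An injective grounding of $\mathrm{rule}(\gamma,\vec\alpha)$ only renames the objects of $\gamma$ and $\vec\alpha$. By Proposition 1(1),
$$\text{every fired macro achieves its target from the current state.} \tag{V}$$
Thus any returned sequence is a plan. Instantiation halts, since there are finitely many states and finitely many targets. It therefore reports failure on unsolvable problems.

*Completeness.* Let $\mathbf P$ be solvable. We show by induction that the macros fired so far are the first stages of a greedy run, whose ordering begins with their targets.

Suppose that the current state $s$ is not a goal state. Call a goal atom *open* if it is false in $s$ and has not been a target. Some atom is open, since otherwise empty stages would finish the greedy run in $s$, contrary to TGI$_C$.

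Any open atom $\gamma$ can be placed next in the ordering, so $\mathbf P_{s,\gamma}$ is basic by TGI$_C$. By $(*)$, $\pi$ contains $\mathrm{rule}(\gamma,\vec\alpha)$ for some optimal plan $\vec\alpha$ of $\mathbf P_{s,\gamma}$. This rule has precedence $d(s,\gamma)$. By Proposition 1(1), undoing its lifting is an injective grounding in $s$ with target $\gamma$.

Hence there is a rule to fire. The target $\gamma'$ of the chosen rule is open, by monotonicity in case (a) and by the guard in case (b). Its precedence is least, so it is at most $d(s,\gamma')$ by the previous paragraph. By (V), its macro is then an optimal plan for $\gamma'$, which completes the induction step.

In case (a) no state repeats, because each target is false before its macro and true after that macro and all later ones. So instantiation never reports failure. The targets are distinct, so it reaches a goal state after at most $|g|$ macros. ∎

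**Proof of Corollary 7.** If some problem over $\mathcal D$ violates TGI$_C$, let $\mathscr P_{\rm train}$ consist of that problem. Then no GP problem with this training set exhibits TGI$_C$, and the claim holds vacuously.

Otherwise take $\mathscr P_{\rm train}=\mathscr T$. Every problem is now monotone, by the observation after Definition 4. The proof of Theorem 6(a) needed the restriction to injective groundings only for (V), so it remains to prove (V) for all groundings.

Let $a$ be an action in an optimal training plan. It adds some $\gamma\notin\mathit{pre}(a)$, since otherwise it could be omitted. Suppose that $p\in\mathit{del}(a)\setminus\mathit{add}(a)$, and consider the initial state $\mathit{pre}(a)\cup\{p\}$ with goal $\{p,\gamma\}$. The empty plan for $p$, followed by $a$ for $\gamma$, is a greedy run that ends without $p$. This contradicts TGI$_C$.

So every action in a rule satisfies $\mathit{del}\subseteq\mathit{add}$. By the definition of regression, the goal condition and each precondition lie in the state condition or are added by a preceding action. Both facts survive any substitution of objects for variables, and together they give (V). ∎

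**Proof of Theorem 8.** Since all optimal training plans are used, $(*)$ improves to $R(\mathbf Q)\subseteq\pi$ for every basic $\mathbf Q$. Pruning creates no plans, so it suffices to show that a solvable problem $\mathbf P$ keeps one optimal plan.

By OGI, choose an optimal plan that is a greedy run. Consider any action of it, taken in a state $s$ during the stage for $\gamma$. The rest $\vec\alpha$ of that stage, starting with this action, is a nonempty optimal plan for $\mathbf P_{s,\gamma}$. It has length at most $C$ by TGI$_C$. Thus $\gamma\notin s$, the problem $\mathbf P_{s,\gamma}$ is basic, and $\mathrm{rule}(\gamma,\vec\alpha)\in\pi$. Undoing the lifting grounds this rule in $s$ with macro $\vec\alpha$, so the action is not pruned. ∎

**Remark (Training set size).** None of the statements needs a size bound, but the bound of Chen et al. can be recovered. Let $\mathbf Q$ be basic and let $\rho=\mathrm{rule}(\gamma,\vec\alpha)\in R(\mathbf Q)$. Read the variables of $\rho$ as objects, its state condition as an initial state and its goal condition as a goal. This gives a problem $\mathbf Q_\rho$ that depends only on $\rho$.

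After renaming, $\vec\alpha$ solves $\mathbf Q_\rho$, and every plan for $\mathbf Q_\rho$ solves $\mathbf Q$. Hence $\mathbf Q_\rho$ is basic and $\rho\in R(\mathbf Q_\rho)\subseteq R(\mathbf Q)$. The problems $\mathbf Q_\rho$ can therefore replace $\mathscr T$ in all the proofs above. There is at most one for each pair of a goal atom and a sequence of at most $C$ actions, up to renaming, and these are the pairs that Chen et al. count.

## B Counterexamples

**Example 1 (TGI$_C$ does not prevent cycling).** Take nullary predicates $p,q,r,h$ and the following actions.

| action | pre | add | del |
|---|---|---|---|
| $a$ | $\emptyset$ | $p$ | $q$ |
| $b$ | $\emptyset$ | $q$ | $p$ |
| $c$ | $\emptyset$ | $h$ | $\emptyset$ |
| $e$ | $h$ | $p,q,r$ | $\emptyset$ |

The three problems with $s_0=\emptyset$ and goals $\{p\}$, $\{q\}$ and $\{p,q,r\}$ exhibit TGI$_2$. In the third, the stage for $r$ is always $c,e$. It makes the whole goal true, and all later stages are empty.

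Any synthesised program that solves the first two problems contains $\mathrm{rule}(p,a)$ and $\mathrm{rule}(q,b)$, both of precedence 1. In the third problem, one of these has a grounding in each of the states $\emptyset$, $\{p\}$ and $\{q\}$. A rule for $r$ with a grounding in those states has precedence at least 2. Unguarded instantiation therefore alternates between $a$ and $b$, and fails. No training set solves all three problems.

**Example 2 (Non-injective groundings can be invalid).** Take the following schemata.

| action | pre | add | del |
|---|---|---|---|
| $a(x)$ | $p(x)$ | $q$ | $p(x)$ |
| $b(y)$ | $p(y),q$ | $r$ | $\emptyset$ |

The problem with $s_0=\{p(1),p(2)\}$ and goal $\{r\}$ is monotone and exhibits TGI$_2$. The only learnable rule with a grounding in $s_0$ has state condition $\{p(x),p(y)\}$ and actions $a(x),b(y)$. Without this rule, instantiation fails at once. With it, instantiation may choose $x=y=1$, and the resulting macro is not applicable.

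**Example 3 (Fixed tie-breaking can lose optimality).** Take nullary predicates $p,q$ and three actions with no preconditions or deletes: $a$ adds $p$, $b$ adds $q$, and $c$ adds both. Every problem over this domain exhibits TGI$_1$ and OGI.

An optimal planner may always return $a$ for an unachieved goal $p$, and $b$ for an unachieved goal $q$. Synthesis poses only single goals, so with this planner no training set yields a rule containing $c$. For $s_0=\emptyset$ and goal $\{p,q\}$, the unique optimal plan $c$ is then pruned.
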